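\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{coro}[teor]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\D}{\mathrm{D}}
\newcommand{\hol}{\mathrm{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}

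\title{A necessary and sufficient condition for smooth fit in convex singular control of multidimensional L\'evy processes with a potential density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the value function $V$ of the discounted singular control problem for a $d$-dimensional L\'evy process with finite mean. The control is charged by its Euclidean variation, and the running cost is $\hol^2$ and superlinear, with positive definite Hessian. No ellipticity, symmetry or scaling is assumed. If the potential measure of the process is absolutely continuous, we prove that $V\in\hol^2(\R^d)$ if and only if the uncontrolled process, started at any point of the free boundary, leaves the closure of the no-action region at once. We deduce conditions on the process alone. For an isotropic process plus a drift in dimension $d\ge2$, $V$ is $\hol^2$ exactly when the process has unbounded variation, or has infinite activity and no drift. For processes with transition densities whose L\'evy measure is comparable near the origin to a finite sum of products in polar coordinates, and for almost every value of the mean, $V$ is $\hol^2$ for all running costs as above exactly when no one-dimensional projection has bounded variation. When $V$ is $\hol^2$ or the Gaussian part vanishes, the optimal state process is the unique solution of an oblique reflection problem in a topological ball.
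\end{abstract}

\section{Introduction and main results}

The aim of this paper is to decide when the value function associated with the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{HJB}
\max\{qu-\Gamma u-h,\ |\D^1u|^2-1\}=0,\quad\text{in }\R^d,
\end{equation}
is twice continuously differentiable. Here $d\ge1$, and the data are:
\begin{enumerate}[(i)]
\item A discount rate $q>0$ and a convex running cost $h:\R^d\to[0,\infty)$.
\item The generator of a L\'evy process $Y$ with $Y_0=0$ and $\E Y_1=\gamma$,
\[
\Gamma u(x):=\frac12\tr(\sigma\D^2u(x))+\ip{\gamma}{\D^1u(x)}+\int\bigl(u(x+z)-u(x)-\ip{\D^1u(x)}{z}\bigr)\nu(\der z).
\]
The covariance matrix $\sigma$ may be singular or zero, and the L\'evy measure $\nu$ may be infinite.
\end{enumerate}
The value function $V$ is defined in Subsection \ref{prob}. We shall see that it is convex, that its gradient is Lipschitz, and that the \emph{no-action region} $\cC:=\{|\D^1V|<1\}$ is bounded. The \emph{principle of smooth fit} is the assertion that $V$ is $\hol^2$ across the free boundary $\partial\cC$.

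Soner and Shreve \cite{SS} proved this principle for planar Brownian motion and obtained the optimal process as a reflected diffusion. For Brownian motion in higher dimensions, Kruk \cite{Kruk} characterized the optimal policy by a modified Skorokhod problem, which allows jumps between boundary points. More recently, Chen and Qian \cite{CQ} obtained $\hol^{2,\alpha}$ regularity in every dimension for a class of uniformly elliptic differential operators, when the gradient is constrained to a box. For diffusions controlled in a single direction, see \cite{DF,FFRR}.

Moreno-Franco \cite{MF} studied \eqref{HJB} in a ball, with $\sigma$ positive definite and $\nu$ finite, in the class $\mathrm W^{2,p}_{\mathrm{loc}}$. For the whole space he gave a verification lemma and left open the two facts needed to apply it: the existence of a convex $\hol^2$ solution, and the existence of a control that keeps the state where the linear equation holds \cite[Lemma 1.3 and Remark 1.4]{MF}. The later results of Kelbert and Moreno-Franco \cite{KMF} and Safdari \cite{Saf} on nonlocal gradient constraints also give less than $\hol^2$ regularity.

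In dimension one, smooth fit is known to depend on the small-time behaviour of $Y$; see Baurdoux and Yamazaki \cite{BY} and Noba and Yamazaki \cite{NY}. In optimal stopping, first-order smooth fit was linked to the probabilistic regularity of the boundary by Alili and Kyprianou \cite{AK} and by De Angelis and Peskir \cite{DP}. These works suggest the form of our criterion. Their methods rely on a problem that is one-dimensional or is a stopping problem. In \eqref{HJB} the direction of the push is itself unknown, and the whole Hessian has to be controlled.

\medskip
\noindent\textbf{Hypotheses}
{\it
\begin{enumerate}[(H1)]
\item $\int(|z|\wedge|z|^2)\,\nu(\der z)<\infty$, that is, $\E|Y_1|<\infty$.
\item $h\in\hol^2(\R^d)$ is non-negative, $\D^2h$ is positive definite at each point, and $h(x)/|x|\to\infty$ as $|x|\to\infty$.
\item The potential measure $\int_0^\infty\ee^{-qt}\Pro(Y_t\in\cdot)\,\der t$ is absolutely continuous.
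\end{enumerate}
}
Hypotheses (H1) and (H2) are in force throughout, while (H3) is used only where it is stated. Hypothesis (H3) holds whenever $Y_t$ has a density for all $t>0$, and no bound on this density is required.

We call a point $b\in\partial\cC$ \emph{regular} if $\inf\{t>0:b+Y_t\notin\overline\cC\}=0$ almost surely. Our main result is the following.

\begin{teor}\label{T1}
Assume (H1)--(H3). Then $V\in\hol^2(\cC)$. Moreover, $V\in\hol^2(\R^d)$ if and only if every point of $\partial\cC$ is regular. The ``only if'' part holds without (H3).
\end{teor}

The next two theorems test this condition without any knowledge of $\cC$. We write $\E\,\ee^{\mathrm i\ip\lambda{Y_t}}=\ee^{-t\Psi(\lambda)}$.

\begin{teor}\label{T2}
Assume (H1)--(H3). Then $V\in\hol^2(\R^d)$ in each of the following cases.
\begin{enumerate}[(a)]
\item $\re\Psi(\lambda)/|\lambda|\to\infty$ as $|\lambda|\to\infty$.
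\item Every unit vector $n$ satisfies at least one of these conditions:
\begin{enumerate}
\item[(b1)] $\sigma n\ne0$;
\item[(b2)] $\int_{\{|z|<1,\ |\ip nz|>\eps|z|\}}|z|\,\nu(\der z)=\infty$ for some $\eps>0$;
\item[(b3)] $\limsup_{t\downarrow0}\ip n{Y_t}/|Y_t|>0$ almost surely, where $0/0:=0$.
\end{enumerate}
\end{enumerate}
\end{teor}

\begin{teor}\label{T3}
Assume (H1).
\begin{enumerate}[(i)]
\item If $Y$ is a compound Poisson process, or has bounded variation and non-zero drift $\gamma-\int z\,\nu(\der z)$, then $V\notin\hol^2(\R^d)$ for every $h$ satisfying (H2).
\item Suppose that for some unit vector $n$, almost surely $\ip n{Y_t}\le0$ for all small $t$. Then $V\notin\hol^2(\R^d)$ for some non-negative $h\in\hol^\infty(\R^d)$ whose Hessian is bounded and uniformly positive definite.
\end{enumerate}
\end{teor}

Thus smooth fit for all costs requires $Y$ to enter at once every open half-space whose boundary contains the origin. Under (H3), it suffices that $Y$ does so non-tangentially. For two large classes the conditions match.

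\begin{coro}\label{Cor}
Assume (H1).
\begin{enumerate}[(i)]
\item Let $d\ge2$ and let the law of $Y_t-\gamma t$ be rotation invariant. For each $h$ satisfying (H2), $V\in\hol^2(\R^d)$ if and only if either $Y$ has unbounded variation, or $\gamma=0$ and $\nu$ is infinite.
\item Suppose that $Y_t$ has a density for all $t>0$. Suppose also that near the origin, in polar coordinates $z=r\vartheta$, the measure $\nu$ lies between two positive multiples of a finite sum $\sum_i\rho_i(\der r)\varpi_i(\der\vartheta)$, with finite measures $\varpi_i$. If $\ip nY$ has unbounded variation for every $n\neq0$, then $V\in\hol^2(\R^d)$ for every $\gamma$ and every $h$ satisfying (H2). Otherwise, for every $\gamma$ outside a proper affine subspace, $V\notin\hol^2(\R^d)$ for some $h$ satisfying (H2).
\end{enumerate}
\end{coro}

The condition on $\nu$ in (ii) holds for subordinate Brownian motions, for stable processes with any spectral measure, and for all processes with independent coordinates. Part (i) shows that smooth fit can be unstable. It holds for the isotropic variance gamma process, and any non-zero drift destroys it, whatever the cost.

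The results have three limitations. We do not know whether (H3) can be removed from the ``if'' part of Theorem \ref{T1}; Proposition \ref{Pgen} is what we prove without it. Theorems \ref{T2} and \ref{T3} leave undecided some processes that enter a half-space at once but only tangentially. Finally, we prove no smoothness of $\partial\cC$ beyond Theorem \ref{T4} below.

The proof is probabilistic. We differentiate the optimal state process with respect to its starting point, and show that the weak limits of the difference quotients solve a linear system. Regularity of the boundary forces this system to determine the Hessian. Taking weak limits of difference quotients is a classical device for variational inequalities, used by Mignot \cite{Mig} and Haraux \cite{Har}. The optimality conditions are those of the singular maximum principle \cite{CH}. Identity (L2) below has the form of the Az\'ema--Yor balayage formula \cite[Section VI.4]{RY}.

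\subsection{Probabilistic interpretation}\label{prob}

Let $(\cF_t)$ be the usual augmentation of the filtration of $Y$. A \emph{control} is an adapted c\`adl\`ag process $Z$ of finite variation with $Z_{0-}=0$. It may jump at time zero and together with $Y$. Let $\xi_t$ be its Euclidean total variation on $[0,t]$, including the initial jump. The state, the cost and the value function are
\[
X_t:=x+Y_t+Z_t,\qquad J(x,Z):=\E\int_{[0,\infty)}\ee^{-qt}\bigl(h(X_t)\,\der t+\der\xi_t\bigr),\qquad V(x):=\inf_ZJ(x,Z).
\]

\begin{teor}\label{T4}
Assume (H1) and (H2), and suppose that $V\in\hol^2(\R^d)$ or $\sigma=0$. Then $V$ solves \eqref{HJB} at every point, the second-order term being absent if $\sigma=0$. The map $\D^1V$ is a homeomorphism from $\overline\cC$ onto the closed unit ball. For each $x\in\R^d$ there is exactly one adapted c\`adl\`ag pair $(X,\xi)$, with $\xi$ non-decreasing and $\xi_{0-}=0$, such that
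\begin{equation}\label{Sk}
X_t=x+Y_t-\int_{[0,t]}\D^1V(X_s)\,\der\xi_s\in\overline\cC\quad\text{for all }t\ge0,\qquad\int_{[0,\infty)}\uno_{\{X_s\in\cC\}}\der\xi_s=0,
\end{equation}
and $X$ is the optimal state process.
\end{teor}

The whole-space model of \cite{MF} satisfies (H1)--(H3) and (b1). Hence Theorems \ref{T2} and \ref{T4} supply the classical solution and the optimal policy sought there, in every dimension.

We close with some notation. The letter $K$ denotes a constant that may change from line to line, and $\mu:=\ee^{-qt}\der t\otimes\Pro$. For processes, ``a.e.''\ and ``in measure'' refer to $\mu$. We denote by $\cH$ the Hilbert space of predictable processes with $\|U\|^2:=\int|U|^2\der\mu<\infty$, the target space being clear from the context. An adapted c\`adl\`ag process is identified in $\cH$ with its left limit. For $g\in\cH$, let $\cR g$ be the c\`adl\`ag version of
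\[
(\cR g)_t:=\E\Bigl[\int_t^\infty\ee^{-q(s-t)}g_s\,\der s\Bigm|\cF_t\Bigr].
\]

Section \ref{S2} collects the basic properties of the optimal control. Section \ref{S3}, on the linearized problem, is the core of the paper. Theorems \ref{T4} and \ref{T1} are proved in Section \ref{S4}, and the other results in Section \ref{S5}. The more standard proofs are in the appendix.

\section{The optimal control and properties of the value function}\label{S2}

Every square-integrable $(\cF_t)$-martingale null at zero is a stochastic integral with respect to the Brownian part and the compensated jump measure of $Y$ \cite[Thm.\ III.4.34]{JS}. We write it as $m\bullet M$. The integrand $m$ is predictable with values in $\R^{\operatorname{rank}\sigma}\oplus\mathrm L^2(\nu)$, and the predictable quadratic variation is $\int|m|^2\der t$.

Let $\cS$ be the Hilbert space of c\`adl\`ag processes
\[
U=U_0+\int_0^\cdot U'_s\,\der s+m^U\bullet M,\qquad\|U\|_\cS^2:=|U_0|^2+\|U'\|^2+\|m^U\|^2<\infty .
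\]
Let $\cS_b$ consist of those for which $U$, $U'$ and $|m^U|$ are bounded. We say that $U^k\to U$ \emph{boundedly} if $U^k\to U$ in $\cS$ and these three bounds are uniform in $k$. A stochastic integral with respect to $U\in\cS$ depends only on the $\mu$-class of the integrand. For $B\in\cH$ put
\[
I(U,B)_t:=U_tB_t-\int_0^tB_s\,\der U_s,
\]
provided that $U\in\cS_b$, or that $U\in\cS$ and $B$ is bounded. A product of two vectors is an inner product. If $B$ is c\`adl\`ag of finite variation with $B_{0-}=0$, integration by parts gives $I(U,B)_t=\int_{[0,t]}U_s\,\der B_s$.

\begin{lema}\label{Lsp}
\begin{enumerate}[(i)]
\item Each $U\in\cS$ is quasi-left-continuous, and $\|U\|^2+\E\sup_t\ee^{-qt}|U_t|^2\le K\|U\|^2_\cS$.
\item The operator $\cR:\cH\to\cS$ is bounded, $(\cR g)'=q\cR g-g$, and $U=\cR(qU-U')$ for all $U\in\cS$.
\item If $U\in\cS_b$ and $\widetilde U\in\cS$, then $U\widetilde U\in\cS$ and $(U\widetilde U)'=U'\widetilde U+U\widetilde U'+\ip{m^U}{m^{\widetilde U}}$. If $U^k\to U$ boundedly, then $|U^k|^2\to|U|^2$ boundedly.
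\item $I(U^k,B^k)\to I(U,B)$ weakly in $\cH$ if $U^k\to U$ boundedly and $B^k\to B$ weakly in $\cH$. The same holds if $U^k\to U$ weakly in $\cS$ and the $B^k$ are uniformly bounded and tend to $B$ in measure.
\end{enumerate}
\end{lema}

This lemma and the next two propositions are proved in the appendix. From now on we assume that
\begin{equation}\label{unif}
c_0\,\mathrm{Id}\le\D^2h\le C_0\,\mathrm{Id}\quad\text{for some }c_0,C_0>0,
\end{equation}
and we set $L:=C_0/q$. By Lemma \ref{Lred} below, this is no loss of generality.

\begin{prop}\label{Popt}
For each $x$ there is a unique optimal control $Z^x$, with variation $\xi^x$ and state $X^x\in\cH$. The process $P^x:=\cR(\D^1h(X^x))$ satisfies
\begin{equation}\label{foc}
|P^x|\le1,\qquad\der Z^x=-P^x\der\xi^x,\qquad|P^x|=1\quad\der\xi^x\text{-a.e.}
\end{equation}
The function $V$ is convex, and its gradient $p(x):=\D^1V(x)=P_0^x$ is $L$-Lipschitz. If $Z$ is a control with $J(y,Z)<\infty$ and state $X$, then
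\begin{equation}\label{gap}
J(y,Z)\ge V(x)+\ip{p(x)}{y-x}+\frac{c_0}2\|X-X^x\|^2+\E\int_{[0,\infty)}\ee^{-qt}\bigl(\der\xi+\ip{P^x}{\der Z}\bigr).
\end{equation}
If $x_k\to x$, then $\xi^{x_k}\to\xi^x$ in $\mathrm L^1(\mu)$.
\end{prop}

Put $\beta(y,x):=V(y)-V(x)-\ip{p(x)}{y-x}$. Taking $Z=Z^y$ in \eqref{gap} gives
\begin{equation}\label{stab}
\frac{c_0}2\|X^y-X^x\|^2+\E\int_{[0,\infty)}\ee^{-qt}\bigl(1-\ip{P^x}{P^y}\bigr)\der\xi^y\le\beta(y,x)\le\frac L2|y-x|^2.
\end{equation}
Since $V$ is convex and $1$-Lipschitz,
\begin{equation}\label{ray}
p(x)=e,\ |e|=1\quad\Longrightarrow\quad V(x+se)=V(x)+s\ \text{ and }\ p(x+se)=e\ \text{ for all }s\ge0 .
\end{equation}
We omit the superscript $x$ when the starting point is fixed.

\begin{prop}\label{Pmark}
Let $T$ be a stopping time.
\begin{enumerate}[(i)]
\item On $\{T<\infty\}$, the conditional law of $(Y_{T+\cdot}-Y_T,X_{T+\cdot})$ given $\cF_T$ is the law of $(Y,X^y)$ at $y=X_T$.
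\item $P_t=p(X_t)=p(X_t-\Delta Z_t)$ for all $t$. The process $V(X_t)+\xi_t+\int_0^t(h-qV)(X_s)\der s$ is a martingale starting at $V(x)$.
\item Let $T$ be bounded and let $\widehat Z$ be any control, with variation $\widehat\xi$ and state $\widehat X=x+Y+\widehat Z$. Then
\[
V(x)\le\E\Bigl[\int_{[0,T]}\ee^{-qt}\bigl(h(\widehat X_t)\der t+\der\widehat\xi_t\bigr)+\ee^{-qT}V(\widehat X_T)\Bigr],
\]
with equality for $\widehat Z=Z^x$. For each $\eps>0$, some control equal to $\widehat Z$ on $[0,T)$ costs at most the right side plus $\eps$.
\end{enumerate}
\end{prop}

\begin{lema}\label{Lgeo}
\begin{enumerate}[(i)]
\item $h\le qV+|\gamma|$ on $\overline\cC$. In particular, $\cC$ is bounded.
\item For each unit vector $e$ there is $b(e)\in\partial\cC$ such that $\{p=e\}=\{b(e)+se:s\ge0\}$. The set $\cB$ of all the points $b(e)$ is Lebesgue null.
\item For each stopping time $T$, almost surely $X_T\in\cC\cup\cB$ on $\{T<\infty\}$. In particular, $X$ stays in $\overline\cC$.
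\item $P^x\in\cS_b$, and $P^{x_k}\to P^x$ boundedly whenever $x_k\to x$.
\end{enumerate}
\end{lema}

\begin{proof}
Since $-\ip{p(x)}{Z_t}\le\xi_t$, Proposition \ref{Pmark}(ii) gives
\begin{equation}\label{small}
\E\beta(X_t,x)+\E\int_0^t(h-qV)(X_s)\,\der s\le|\gamma|t.
\end{equation}
The function $h-qV$ is bounded below. If $x\in\cC$, then $X_0=x$ by \eqref{foc}. Dividing by $t$ and using Fatou's lemma proves (i).

(ii) From $h(X_t)+q|Z_t|\ge q|x+Y_t|-K$ we get $V(x)\ge|x|-K$. Hence for $0<r<1$ the function $V-r\ip e\cdot$ has a minimizer $x_r$, and $x_r\in\cC$. A limit point $\bar x\in\overline\cC$ as $r\uparrow1$ satisfies $p(\bar x)=e$.

If $p(x)=p(y)$, then $\beta(y,x)+\beta(x,y)=0$, so $X^x=X^y$ by \eqref{stab}. Therefore $b(e):=X_0^x=x-\xi_0^xe$ does not depend on $x\in\{p=e\}$, and $p(b(e))=P^x_0=e$. Together with \eqref{ray}, this describes $\{p=e\}$. Monotonicity of $p$ gives $\ip e{x_r-b(e)}\le0$, so $b(e)=\bar x\in\partial\cC$.

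The maps $x\mapsto x+sp(x)$, $s>0$, do not decrease distances, and they send the Borel set $\cB$ to uncountably many disjoint sets. Thus $\cB$ is null.

(iii) By the above, $X_0^y=y$ exactly when $y\in\cC\cup\cB$. Apply Proposition \ref{Pmark}(i).

(iv) The drift $P'=qP-\D^1h(X)$ is bounded by (iii). A convex function with $L$-Lipschitz gradient satisfies $|p(y)-p(x)|^2\le2L\beta(y,x)$. So \eqref{small} and Proposition \ref{Pmark} give $\E[|P_{t+\delta}-P_t|^2\mid\cF_t]\le K\delta$. It follows that $\E[\int_t^{t+\delta}|m^P|^2\der s\mid\cF_t]\le K\delta$ for all $t$ and $\delta\le1$, whence $|m^P|^2\le K$ a.e. These bounds do not depend on $x$. Convergence in $\cS$ follows from \eqref{stab} and Lemma \ref{Lsp}(ii).
\end{proof}

Define the first action time and its distribution function by
\[
\tau^x:=\inf\{t\ge0:\xi^x_t>0\},\qquad u_\delta(x):=\Pro(\tau^x<\delta).
\]
By Blumenthal's law, either $\tau^x=0$ a.s.\ or $\tau^x>0$ a.s.

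\begin{lema}\label{Ltau}
The time $\tau^x$ is at least the exit time of $x+Y$ from $\cC$. The function $u_\delta$ is lower semicontinuous. If $x_k\to x$ and a random time $T$ satisfies $\tau^{x_k}\ge T$ for all $k$, then $\tau^x\ge T$.
\end{lema}

\begin{proof}
On $\{\tau<\infty\}$ we have $|P_\tau|=1$ by \eqref{foc} and right-continuity, and $P_\tau=p(x+Y_\tau)$. This proves the first claim. If $x_k\to x$, then $\xi^{x_k}\to\xi^x$ a.e.\ along a subsequence, and along it $\limsup\tau^{x_k}\le\tau^x$ a.s. The other two claims follow.
\end{proof}

\begin{lema}\label{Lred}
If $h$ satisfies (H2), there is $\widetilde h\ge0$ satisfying \eqref{unif} that has the same value function and the same unique optimal controls, and equals $h$ on a neighbourhood of $\overline\cC$.
\end{lema}

The proof is in the appendix.

\section{The linearized problem}\label{S3}

Fix $x$, and put $W:=1-|P|^2\in\cS_b$ and $A:=\D^2h(X)$. Note that $W_t>0$ if and only if $X_t\in\cC$. Given $z\in\R^d$, an $\R^d$-valued $\zeta\in\cH$ and a real-valued $\eta\in\cH$, define the c\`adl\`ag processes
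\begin{equation}\label{theta}
\pi:=\cR(A\zeta),\qquad\theta_t:=z-\int_{[0,t]}\pi_s\,\der\xi_s-\int_0^t\eta_s\,\der P_s .
\end{equation}
We say that $(\zeta,\eta)$ \emph{solves the linearized problem with datum $z$} if
\begin{enumerate}[(L1)]
\item $\zeta=\theta+\eta P$ a.e.;
\item $\eta W=\int_0^\cdot\eta\,\der W$ a.e.;
\item almost surely, $\ip\pi P=0$ $\der\xi$-a.e.;
\item in case $V\in\hol^2(\cC)$, also $\pi=\D^2V(X)\zeta$ a.e.\ on $\{W>0\}$.
\end{enumerate}
These conditions are linear in $(z,\zeta,\eta)$. The processes $\zeta$ and $\pi$ stand for the derivatives of $X$ and $P$ in the direction $z$. The process $\eta$ stands for the derivative of $-\xi$. It need not have finite variation, which is why it appears only as an integrand.

\subsection{Limits of difference quotients}

\begin{lema}\label{Llim}
Let $x_k\to x$, $z_k\to z$, $0<\eps_k\to0$ and $y_k:=x_k+\eps_kz_k$. Put
\[
\zeta^k:=\frac{X^{y_k}-X^{x_k}}{\eps_k},\qquad\eta^k_t:=\frac1{\eps_k}\int_{[0,t]}\bigl(\der\xi^{x_k}-\ip{P^{x_k}}{P^{y_k}}\der\xi^{y_k}\bigr).
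\]
Along a subsequence, $(\zeta^k,\eta^k)$ converges weakly in $\cH$ to a solution of the linearized problem with datum $z$, and $(p(y_k)-p(x_k))/\eps_k\to\pi_0$.
\end{lema}

\begin{proof}
Write $P^k:=P^{x_k}$, $W^k:=1-|P^k|^2$, $\pi^k:=(P^{y_k}-P^k)/\eps_k$ and $\alpha^k:=1-\ip{P^k}{P^{y_k}}\geq0$. The process $B^k:=\zeta^k-z_k=(Z^{y_k}-Z^{x_k})/\eps_k$ has finite variation, and \eqref{foc} gives $\eta^k=I(P^k,B^k)$. Set $S^k:=B^k-I(P^k,\eta^k)$.

By \eqref{stab}, $\zeta^k$ is bounded in $\cH$, so $\zeta^k\to\zeta$ weakly along a subsequence. Lemmas \ref{Lsp}(iv) and \ref{Lgeo}(iv) show that $\eta^k$ and $S^k$ have weak limits $\eta$ and $S$, and that
\begin{equation}\label{dec}
\zeta=z+S+I(P,\eta).
\end{equation}
We have $\pi^k=\cR(A^k\zeta^k)$, where $A^k$ is the mean of $\D^2h$ on the segment from $X^{x_k}$ to $X^{y_k}$. The $A^k$ are uniformly bounded and tend to $A$ in measure. Hence $\pi^k\to\pi=\cR(A\zeta)$ weakly in $\cS$, and in particular $\pi_0^k\to\pi_0$.

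A direct computation from \eqref{foc} gives
\begin{equation}\label{dS}
\der S^k=-\pi^k\der\xi^{y_k}-\eps_k^{-1}\alpha^kP^k\der\xi^{y_k},\qquad\ip{P^k}{\der S^k}=W^k\der\eta^k .
\end{equation}
Moreover $W^k\der\xi^{x_k}=0$, and $2\alpha^k=W^k+|P^{y_k}-P^k|^2$ holds $\der\xi^{y_k}$-a.e. Using \eqref{stab}, we obtain
\begin{equation}\label{err}
W^k|\der\eta^k|\le2\eps_k^{-1}\alpha^k\der\xi^{y_k},\qquad\E\int_{[0,\infty)}\ee^{-qt}\eps_k^{-1}\alpha^k\der\xi^{y_k}\le K\eps_k .
\end{equation}

We identify $S$. Fix $N>0$. On the set $\{\xi<N,\ \xi^{y_k}<N\}$, the process $S^k+I(\pi^k,\xi^{y_k}\wedge N)$ equals $-\int\eps_k^{-1}\alpha^kP^k\der\xi^{y_k}$, which tends to zero in $\mathrm L^1(\mu)$ by \eqref{err}. The indicator of this set tends to that of $\{\xi<N\}$ in measure. The second case of Lemma \ref{Lsp}(iv) gives $S=-I(\pi,\xi\wedge N)$ a.e.\ on $\{\xi<N\}$. Since $N$ is arbitrary, $S_t=-\int_{[0,t]}\pi\,\der\xi$ a.e., and \eqref{dec} becomes (L1).

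By \eqref{dS} and \eqref{err}, $I(P^k,S^k)=I(W^k,\eta^k)\to0$ in $\mathrm L^1(\mu)$. Lemma \ref{Lsp}(iii) and (iv) yield $I(W,\eta)=0$, which is (L2). They also yield $I(P,S)=0$. The latter says that $\int_{[0,t]}\ip P\pi\der\xi=0$ for almost every $t$, hence for every $t$, and this is (L3).

Finally, suppose that $V\in\hol^2(\cC)$. Where the segment from $X^{x_k}$ to $X^{y_k}$ lies in $\cC$, we have $\pi^k=H^k\zeta^k$, with $H^k$ the mean of $\D^2V$ on that segment. Both endpoints tend to $X$ in measure, $\cC$ is open, and $0\le H^k\le L\,\mathrm{Id}$. Passing to the weak limit on $\{X\in\cC\}$ gives (L4).
\end{proof}

The first consequence is a pointwise dichotomy, valid without (H3).

\begin{prop}\label{Ppoint}
Let $b=b(e)\in\cB$.
\begin{enumerate}[(i)]
\item If $\tau^b=0$, then $\ip{p(y)-p(x)}e=o(|y-x|)$ as $x,y\to b$.
\item If $\tau^b>0$, then $\liminf_{s\downarrow0}s^{-2}\beta(b-se,b)>0$. Hence $s\mapsto V(b+se)$ is not twice differentiable at zero.
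\end{enumerate}
\end{prop}

\begin{proof}
If $\tau^b=0$, then (L3) and right-continuity give $\ip{\pi_0}e=0$ for every limit in Lemma \ref{Llim}. This proves (i).

For (ii), let $y=b-se$ and $T:=1\wedge\tau^b\wedge\inf\{t:\ip{P_t^b}e<1/2\}>0$. By Lemmas \ref{Lsp}(i) and \ref{Lgeo}(iv), the event $\{\sup_{t\le1}|P^y_t-P^b_t|\le1/2\}$ has probability tending to one as $s\downarrow0$. On this event, for $t<T$,
\[
\ip{X_t^b-X_t^y}e=s+\int_{[0,t]}\ip{P^y}e\,\der\xi^y\ge s.
\]
Now \eqref{stab} gives the lower bound. On the other side of $b$ we have $\beta(b+se,b)=0$, by \eqref{ray}.
\end{proof}

\subsection{Uniqueness for the linearized problem}

\begin{lema}\label{Luniq}
Suppose that $V\in\hol^2(\cC)$, that $\tau^b=0$ for all $b\in\cB$, and that $|p(x)|=1$. Then every solution of the linearized problem with datum $z=0$ has $\pi_0=0$.
\end{lema}

\begin{proof}
Fix a finite predictable representative of $\eta$. Put $f:=\ip\pi P\in\cS$ and $g:=qf-f'\in\cH$, so that $f=\cR g$. Let $\vs:=\inf\{t:W_t>0\}$ be the time at which $X$ enters $\cC$. It may be zero, positive or infinite. Terms evaluated at an infinite time are taken to be zero. The plan is to combine an energy identity on $[0,\vs]$ with an inequality at time $\vs$.

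\emph{Step 1: zeros of $f$.} Let $T$ be a stopping time. On $\{T<\infty,\ W_T=0\}$ we have $X_T\in\cB$. By the hypothesis and Proposition \ref{Pmark}(i), $\der\xi$ charges every interval $(T,T+\delta)$. By \eqref{foc} and (L3), each such interval contains a common zero of $W$ and $f$. Hence
\begin{equation}\label{zero}
f_T=0\quad\text{on }\{T<\infty,\ W_T=0\}.
\end{equation}
In particular $f_0=0$. Applying \eqref{zero} at rational times shows that $f=0$ on $[0,\vs)$.

\emph{Step 2: $\eta$ is constant on excursions in $\cC$.} Let $N:=\int_0^\cdot\eta\,\der W$, and put $\bar\eta:=N/W$ on $\{W>0\}$. On this set $\bar\eta$ is right-continuous, and $\bar\eta=\eta$ a.e.\ by (L2).

Let $T$ be a stopping time with $W_T>0$ on $\{T<\infty\}$, and let $D:=\inf\{t>T:W_t=0\}$. The times $D^i:=\inf\{t\ge T:W_t<1/i\}$ increase to $D$, by quasi-left-continuity. On $(T,D^i]$, both $N$ and $\bar\eta_TW$ solve the linear equation $\der U=U_-W_-^{-1}\der W$, and they agree at $T$. Therefore $\bar\eta=\bar\eta_T$ on $[T,D)$. Since $f=\cR g$ and $f_D=0$ by \eqref{zero}, we obtain
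\begin{equation}\label{exc}
\ee^{-qT}|\bar\eta_Tf_T|\le\E\Bigl[\int_T^D\ee^{-qt}|\eta_tg_t|\,\der t\Bigm|\cF_T\Bigr].
\end{equation}
Note that $\eta g\in\mathrm L^1(\mu)$.

\emph{Step 3: the inequality at time $\vs$.} By (L1), (L4) and right-continuity, $\pi_t=\D^2V(X_t)(\theta_t+\bar\eta_tP_t)$ whenever $W_t>0$. Since $0\le\D^2V\le L\,\mathrm{Id}$,
\begin{equation}\label{coco}
\ip{\pi_t}{\theta_t}+\bar\eta_tf_t\ge L^{-1}|\pi_t|^2\quad\text{whenever }W_t>0 .
\end{equation}
We claim that
\begin{equation}\label{term}
\ip{\pi_\vs}{\theta_\vs}+\eta_\vs f_\vs\ge L^{-1}|\pi_\vs|^2\quad\text{on }\{\vs<\infty\}.
\end{equation}
We have $W_0=0$, and $W$ stopped at $\vs$ is $W_\vs\uno_{[\vs,\infty)}$. Hence $N_\vs=\eta_\vs W_\vs$. On $\{W_\vs>0\}$ this gives $\bar\eta_\vs=\eta_\vs$, and \eqref{term} follows from \eqref{coco}.

It remains to consider $\Omega_0:=\{\vs<\infty,\ W_\vs=0\}\in\cF_\vs$, on which $f_\vs=0$. The times $T_j:=\inf\{t:W_t>1/j\}$ decrease to $\vs$. Let $D_j$ be the first zero of $W$ after $T_j$. By Step 1, on $\Omega_0$ the zeros of $W$ accumulate at $\vs$ from the right, so $D_j\to\vs$. By \eqref{exc} and dominated convergence, $\bar\eta_{T_j}f_{T_j}\to0$ in probability on $\Omega_0$. Taking $t=T_j$ in \eqref{coco} and letting $j\to\infty$ proves \eqref{term} on $\Omega_0$.

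\emph{Step 4: integrability.} By (L1), $\theta\in\cH$. By Lemma \ref{Lsp}(i), the variable
\[
\Xi:=\int_0^\infty\ee^{-qt}|\theta_t|^2\der t+\sup_t\ee^{-qt}|\pi_t|^2+\sup_t\ee^{-qt}\Bigl|\int_0^t\eta\,\der P\Bigr|^2
\]
is integrable. Let $T$ be a finite stopping time. Proposition \ref{Pmark}(i) gives $\E[\xi_{T+1}-\xi_T\mid\cF_T]\le K_0:=1+\ee^q\max_{\overline\cC}V$. So the event $\{\xi_{T+1}-\xi_T\le2K_0\}$ has conditional probability at least $1/2$. Average the identity
\[
\theta_T=\theta_t+\int_{(T,t]}\pi\,\der\xi+\int_T^t\eta\,\der P
\]
over $t\in[T,T+1]$. On that event we get $\ee^{-qT}|\theta_T|^2\le K\Xi$. Therefore $\ee^{-qT}|\theta_T|^2\le2K\E[\Xi\mid\cF_T]$. It follows that the variables $\ee^{-qT}\ip{\pi_T}{\theta_T}$ are uniformly integrable as $T$ ranges over all stopping times.

\emph{Step 5: the energy identity.} Apply integration by parts to $\ee^{-qt}\ip{\pi_t}{\theta_t}$, using \eqref{theta}. The $\der\xi$ part of $\theta$ contributes $-\ee^{-qt}|\pi|^2\der\xi$. The remaining drift is $\ee^{-qt}$ times
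\[
\ip\theta{\pi'-q\pi}-\eta\bigl(\ip\pi{P'}+\ip{m^\pi}{m^P}\bigr)=\ip\zeta{\pi'-q\pi}-\eta(f'-qf)=-\ip{A\zeta}\zeta+\eta g .
\]
Here we used (L1) and Lemma \ref{Lsp}(ii), (iii). Since $z=0$, the process
\[
\ee^{-qt}\ip{\pi_t}{\theta_t}+\int_0^t\ee^{-qs}\bigl(\ip{A\zeta}\zeta-\eta g\bigr)\der s+\int_{[0,t]}\ee^{-qs}|\pi|^2\der\xi
\]
is a local martingale null at zero. By Step 4 and monotone convergence, it has mean zero at $t\wedge\vs$. Since $\pi,\theta\in\cH$, we can let $t\to\infty$ along a sequence on which $\E\,\ee^{-qt}|\pi_t||\theta_t|\to0$. Dropping the $\der\xi$ term, we get
\begin{equation}\label{energy}
\E\bigl[\ee^{-q\vs}\ip{\pi_\vs}{\theta_\vs}\bigr]-\E\int_0^\vs\ee^{-qt}\eta g\,\der t+c_0\E\int_0^\vs\ee^{-qt}|\zeta|^2\der t\le0 .
\end{equation}
By Step 1, $f$ stopped at $\vs$ is $f_\vs\uno_{[\vs,\infty)}$. Integrating $\eta\uno_{\{|\eta|\le i\}}$ against $\der(\ee^{-qt}f_t)$ up to time $\vs$ gives
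\[
-\E\int_0^\vs\ee^{-qt}\eta g\uno_{\{|\eta|\le i\}}\der t=\E\bigl[\ee^{-q\vs}\eta_\vs f_\vs\uno_{\{|\eta_\vs|\le i\}}\bigr].
\]
The negative part of $\ee^{-q\vs}\eta_\vs f_\vs$ is integrable, by \eqref{term} and Step 4. So we may let $i\to\infty$. Inserting the result in \eqref{energy} and using \eqref{term}, we obtain
\[
L^{-1}\E\bigl[\ee^{-q\vs}|\pi_\vs|^2\bigr]+c_0\E\int_0^\vs\ee^{-qt}|\zeta|^2\der t\le0 .
\]
Hence $\pi_0=\E[\int_0^\vs\ee^{-qt}A\zeta\,\der t+\ee^{-q\vs}\pi_\vs]=0$.
\end{proof}

\begin{prop}\label{Pgen}
Assume (H1) and (H2). Then $V\in\hol^2(\R^d)$ if and only if $V\in\hol^2(\cC)$ and $\tau^b=0$ for every $b\in\cB$.
\end{prop}

\begin{proof}
Necessity follows from Proposition \ref{Ppoint}(ii). For sufficiency, let $|p(x)|=1$. By linearity and Lemma \ref{Luniq}, all solutions of the linearized problem with datum $z$ have the same $\pi_0$. By Lemma \ref{Llim}, the limit
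\[
\Lambda(z):=\lim_{x'\to x,\ z'\to z,\ \eps\downarrow0}\frac{p(x'+\eps z')-p(x')}\eps
\]
therefore exists. Because $x'$ is free, $\Lambda$ is additive. It is also Lipschitz, hence linear. Thus $p$ is differentiable at $x$, and so on all of $\R^d$. Choosing $\eps$ small in terms of $x'$ shows that $\D^2V(x')z\to\Lambda(z)=\D^2V(x)z$ as $x'\to x$.
\end{proof}

\section{Regularity of the solution to the HJB equation}\label{S4}

\subsection{Proof of Theorem \ref{T4}}

In this proof $h$ may be the original cost satisfying (H2), since the modification in Lemma \ref{Lred} does not alter it near $\overline\cC$. Put $F:=\Gamma V-qV+h$. The integral term in $\Gamma V(x)$ is $\int\beta(x+z,x)\nu(\der z)$, with $0\le\beta(x+z,x)\le K(|z|\wedge|z|^2)$. So $F$ is continuous under either assumption of the theorem. It\^o's formula applies to $V$. When $\sigma=0$ this follows by mollification, because $p$ is Lipschitz and no second derivative appears in the formula.

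Proposition \ref{Pmark}(iii) with $\widehat Z=0$ and Dynkin's formula give $F\ge0$ near $\overline\cC$. For a bounded stopping time $T\le\tau^x$, the inequality in that proposition is an equality, since $\xi_T+V(X_T)=V(x+Y_T)$ by \eqref{ray}. By Lemma \ref{Ltau}, $F=0$ in $\cC$, hence on $\overline\cC$.

Consider a ray $x_s=b(e)+se$, $s\ge0$. By \eqref{ray}, $V(x_s)$ is affine in $s$, $p(x_s)$ is constant, and
\[
\beta(x_s+z,x_s)=V(x_s+z)-V(b(e))-s-\ip ez
\]
is convex in $s$. If $V\in\hol^2$, then $\ip{\D^2V(x_s)z}z=\lim_{\eps\downarrow0}2\eps^{-2}\beta(x_s+\eps z,x_s)$ is also convex in $s$. As $h$ is strictly convex, so is $s\mapsto F(x_s)$. This function vanishes at zero and is non-negative for small $s$. It is therefore positive for all $s>0$.

These rays cover $\R^d\setminus\cC$. Hence \eqref{HJB} holds everywhere, and $\partial\cC=\cB$. If $x,y\in\overline\cC$ and $p(x)=p(y)$, then $x=X_0^x=X_0^y=y$. The proof of Lemma \ref{Lgeo}(ii) shows that $p$ maps $\overline\cC$ onto the closed unit ball. By compactness, $p$ is a homeomorphism between these sets.

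The optimal pair solves \eqref{Sk}, by \eqref{foc}, Proposition \ref{Pmark}(ii) and Lemma \ref{Lgeo}(iii). Conversely, let $(X,\xi)$ solve \eqref{Sk}. Then $\xi$ is the variation of $Z:=-\int p(X)\der\xi$, and $V(X_t)-V(X_t-\Delta Z_t)=-\Delta\xi_t$ by \eqref{ray}. Since $F(X)=0$, It\^o's formula shows that
\[
\ee^{-qt}V(X_t)+\int_{[0,t]}\ee^{-qs}\bigl(h(X_s)\der s+\der\xi_s\bigr)
\]
is a non-negative local martingale starting at $V(x)$. Hence $J(x,Z)\le V(x)$, and $Z=Z^x$. \qed

\subsection{Proof of Theorem \ref{T1}}

Assume (H3). The measure $\delta^{-1}\int_0^\delta\Pro(Y_t\in\cdot)\der t$ has a density, and the convolution of a bounded function with an integrable one is continuous. So the function
\[
p_\delta(x):=\frac1\delta\int_0^\delta\E\,p(x+Y_t)\,\der t\quad\text{is }\hol^1,\text{ with }\quad\D^1p_\delta(x)=\frac1\delta\int_0^\delta\E\,\D^2V(x+Y_t)\,\der t .
\]
Here $\D^2V$ is the Hessian, defined almost everywhere.

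Let $T:=t\wedge\tau^x\wedge\tau^y$. By the definition of $P$ and Proposition \ref{Pmark}(ii),
\[
p(x)=\E\Bigl[\int_0^T\ee^{-qs}\D^1h(x+Y_s)\der s+\ee^{-qT}p(x+Y_T)\Bigr],
\]
and the same formula holds at $y$. Thus $p(y)-p(x)$ differs from $\E[p(y+Y_t)-p(x+Y_t)]$ by at most $2L(qt+\Pro(T<t))|y-x|$. Averaging over $t\in(0,\delta)$ gives
\begin{equation}\label{smooth}
|(p-p_\delta)(y)-(p-p_\delta)(x)|\le2L\bigl(q\delta+u_\delta(x)+u_\delta(y)\bigr)|y-x|,\quad x,y\in\R^d .
\end{equation}
By Lemma \ref{Ltau}, $u_\delta\to0$ uniformly on compact subsets of $\cC$ as $\delta\downarrow0$. On such sets $p$ is a limit of $\hol^1$ functions in the Lipschitz seminorm. Hence $V\in\hol^2(\cC)$.

Suppose that every point of $\partial\cC$ is regular, and let $b\in\cB$. For $t<\tau^b$ we have $b+Y_t=X^b_t\in\overline\cC$, so $\tau^b=0$. Proposition \ref{Pgen} gives $V\in\hol^2(\R^d)$.

Conversely, suppose that $V\in\hol^2(\R^d)$, without assuming (H3). By the proof of Theorem \ref{T4}, $\partial\cC=\cB$ and $F=0$ on $\overline\cC$. If $b\in\partial\cC$ is not regular, then $T:=1\wedge\inf\{t:b+Y_t\notin\overline\cC\}$ is a.s.\ positive. Dynkin's formula gives
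\[
V(b)=\E\Bigl[\int_0^T\ee^{-qt}h(b+Y_t)\der t+\ee^{-qT}V(b+Y_T)\Bigr].
\]
By Proposition \ref{Pmark}(iii), there are controls that vanish on $[0,T)$ and whose costs tend to $V(b)$. By \eqref{gap}, their states tend to $X^b$ in $\cH$. So $\tau^b\ge T>0$, which contradicts Proposition \ref{Pgen}. \qed

\section{Conditions on the L\'evy process}\label{S5}

\subsection{Proof of Theorem \ref{T2}}

We first describe $V$ near a boundary point from which it is optimal to wait.

\begin{lema}\label{Lwait}
Assume (H3). Let $b=b(e)\in\cB$ with $\tau:=\tau^b>0$, and put $\varphi(v):=1-\ip e{p(b+v)}$, so that $\varphi\ge0$ and $\varphi(0)=0$. There are $K_1>0$ and a vector $n$ with $\ip ne>0$ such that:
\begin{enumerate}[(i)]
\item $\E\varphi(Y_T)\le K_1\E T$ for every bounded stopping time $T\le\tau$.
\item For each $\eps>0$ there is a closed set $G\ni0$, from which the exit time of $Y$ is a.s.\ positive, such that
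\[
|\varphi(v)-\varphi(v')+\ip n{v-v'}|\le\eps|v-v'|\quad\text{for all }v,v'\in G.
\]
\item $\varphi(v)\ge-\ip nv-o(|v|)$ as $v\to0$ in $\R^d$.
\end{enumerate}
\end{lema}

\begin{proof}
We have $\varphi(Y_T)=\ip e{P_0-P_T}$, and $P'$ is bounded. This proves (i). Choose $\delta_j\downarrow0$ such that the symmetric matrices $\D^1p_{\delta_j}(b)$ converge to some $H$, and set $n:=He$.

We check that $\ip ne>0$. Start from $b+v$ and use $Z^b$ up to time $t$ in Proposition \ref{Pmark}(iii). Subtract the corresponding identities for $V(b)$ and $\ip{p(b)}v$. For $t<\delta$ this gives
\[
\beta(b+v,b)\le\frac{C_0t}2|v|^2+\E\beta(X_t+v,X_t)\le\frac L2\bigl(q\delta+u_\delta(b)\bigr)|v|^2+\E\beta(b+Y_t+v,b+Y_t).
\]
The mean of the last term over $t\in(0,\delta)$ is $\frac12\ip{\D^1p_\delta(b)v}v+o(|v|^2)$. Take $v=-se$, let $s\downarrow0$, and then let $\delta=\delta_j\downarrow0$. Proposition \ref{Ppoint}(ii) yields $\ip{He}e>0$.

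(ii) Choose $\delta=\delta_j$ such that $q\delta\le\eps$, $u_{2\delta}(b)\le\eps/2$ and $|\D^1p_\delta(b)-H|\le\eps$. Then choose $r>0$ such that $|\D^1p_\delta(b+v)-H|\le2\eps$ for $|v|\le r$. The set
\[
G:=\{v:|v|\le r,\ u_\delta(b+v)\le\eps\}
\]
contains zero, and it is closed by Lemma \ref{Ltau}. By \eqref{smooth}, the required inequality holds on $G$ with $(6L+2)\eps$ in place of $\eps$, which is enough.

Let $T$ be the first time, in a given finite subset of $[0,\delta]$, at which $u_\delta(b+Y_t)>\eps$. Proposition \ref{Pmark}(i) gives $\eps\Pro(T<\tau)\le u_{2\delta}(b)\le\eps/2$. The set $\{u_\delta>\eps\}$ is open and $Y$ is right-continuous. So $b+Y$ avoids this set during $[0,\delta\wedge\tau)$ with probability at least $1/2$. By Blumenthal's law, the exit time from $G$ is a.s.\ positive.

(iii) Apply Lemma \ref{Llim} with $x_k=b$ and unit vectors $z_k\to z$. Then $\varphi(\eps_kz_k)/\eps_k\to-\ip{\pi_0}e$ along a subsequence. It suffices to show that $\ip{\pi_0}e\le\ip nz$.

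Before $\tau$ we have $\der\eta^k=-\eps_k^{-1}\ip P{P^{y_k}}\der\xi^{y_k}$. Up to time $1$, this is non-positive on the event $\{\sup_{t\le1}|P^{y_k}_t-P_t|\le1\}$, whose probability tends to one. Hence $\eta\le0$ a.e.\ on $[0,1\wedge\tau)$. On the same interval $X_t=b+Y_t\in\cC$ a.e., by Lemma \ref{Lgeo}(ii), (iii) and (H3). So (L1) and (L4) give
\[
\ip{\pi_t}{P_t}\le\ip{\D^2V(b+Y_t)\theta_t}{P_t}\quad\text{a.e.\ on }[0,1\wedge\tau).
\]
As $t\downarrow0$, $(\pi_t,P_t,\theta_t)\to(\pi_0,e,z)$ a.s. Thus the bounded process $(\ip{\pi_0}e-\ip{\D^2V(b+Y_t)z}e)^+$ a.s.\ tends to zero as $t\downarrow0$ outside a null set of times. Averaging over $(0,\delta_j)$ and taking expectations gives $\ip{\pi_0}e\le\ip{Hz}e=\ip nz$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Suppose that $V\notin\hol^2(\R^d)$. By Theorem \ref{T1} and Proposition \ref{Pgen}, some $b\in\cB$ has $\tau=\tau^b>0$. We use the notation and the statements (i)--(iii) of Lemma \ref{Lwait}. We show that $n/|n|$ satisfies none of (b1)--(b3), and that (a) fails.

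\emph{Condition (b3).} For each $\eps>0$ and all small $t$, (ii) gives $0\le\varphi(Y_t)\le-\ip n{Y_t}+\eps|Y_t|$. So (b3) fails.

\emph{Condition (b1).} As $t\downarrow0$, $Y_t/\sqrt t$ converges in law to a centred Gaussian vector $\mathcal G$ with covariance $\sigma$. By (iii), Fatou's lemma and (i),
\[
\E(-\ip n{\mathcal G})^+\le\liminf_{t\downarrow0}t^{-1/2}\E\varphi(Y_{t\wedge\tau})=0 .
\]
Hence $\sigma n=0$.

\emph{Condition (b2).} Let $T$ be the minimum of $t$, $\tau$ and the time of the first jump of $Y$ of size greater than $r$. The compensation formula and (i) give
\[
\E\int_0^T\int_{\{|z|>r\}}\varphi(Y_s+z)\,\nu(\der z)\,\der s\le\E\varphi(Y_T)\le K_1t .
\]
Divide by $t$, let $t\downarrow0$ and then let $r\downarrow0$. We get $\int\varphi\,\der\nu\le K_1$. By (iii), $|z|$ is $\nu$-integrable on $\{|z|<1,\ \ip nz<-\eps|z|\}$ for every $\eps>0$.

For the opposite cone $\cK:=\{\ip nz>2\eps|z|\}$, let $T$ be the minimum of $\tau$ and the exit time from the set $G$ in (ii). Suppose that at a time $s\le T$ the process makes a jump $z\in\cK$ with $\eps|z|>\varphi(Y_{s-})$. This jump takes $Y$ out of $G$, for otherwise (ii) would give $\varphi(Y_s)<0$. So there is at most one such jump, and
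\[
\E\int_0^T\nu\bigl(\cK\cap\{\eps|z|>\varphi(Y_s)\}\bigr)\der s\le1 .
\]
By (i) and Markov's inequality, $\Pro(s<T,\ \varphi(Y_s)\le4K_1s)\ge1/2$ for all $s$ below some $s_0>0$. Hence
\[
\int_\cK\Bigl(s_0\wedge\frac{\eps|z|}{4K_1}\Bigr)\nu(\der z)=\int_0^{s_0}\nu\bigl(\cK\cap\{\eps|z|>4K_1s\}\bigr)\der s\le2 .
\]
So (b2) fails.

\emph{Condition (a).} Suppose that it holds. Then $Y_t$ has a smooth density $\varrho_t$. Put $a(t):=(2\pi)^{-d}\int\ee^{-t\re\Psi(\lambda)}\der\lambda$. By Fourier inversion and Plancherel's theorem, as $t\downarrow0$,
\[
\sup\varrho_t\le a(t),\qquad\int\varrho_t^2=a(2t)\le a(t),\qquad\int(\partial_e\varrho_t)^2\le a(t)\sup_\lambda|\lambda|^2\ee^{-t\re\Psi(\lambda)}=o(t^{-2})\,a(t).
\]
Take $G$ from (ii) with $\eps=\ip ne/2$. Fix $N>2^{d+1}K_1$, and put $G_t:=\{v\in G:\varphi(v)\le Nt\}$. By (ii), each line parallel to $e$ meets $G_t$ in a set of diameter at most $Nt/\eps$. By (i) and (ii), $\Pro(Y_t\notin G_t)\le K_1/N+o(1)$. On each such line use $\sup w^2\le\|w\|_{\mathrm L^2(\R)}\|w'\|_{\mathrm L^2(\R)}$, and then apply the Cauchy--Schwarz inequality. This gives
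\[
a(2t)\le a(t)\Pro(Y_t\notin G_t)+\frac{Nt}\eps\Bigl(\int\varrho_t^2\Bigr)^{1/2}\Bigl(\int(\partial_e\varrho_t)^2\Bigr)^{1/2}\le\Bigl(\frac{K_1}N+o(1)\Bigr)a(t).
\]
Thus $a(t)\ge2^{d+1}a(2t)$ for all small $t$. But (a) implies $a(t)\le Kt^{-d}$ for $t\le1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

It suffices to find a point $b\notin\cC$, points $x_k\to b$ and a random time $T>0$ such that $x_k+Y_t\in\cC$ for all $k$ and all $t<T$. Indeed, Lemma \ref{Ltau} then gives $\tau^b>0$, so $b\in\cB$, and Proposition \ref{Ppoint}(ii) applies. We write $x=(x',x_d)$, with $x'$ absent if $d=1$, and we let $e_d$ be the last coordinate vector.

(i) If $Y$ is compound Poisson, take any $b\in\partial\cC$, any $x_k\in\cC$ tending to $b$, and the first jump time $T$.

Suppose now that $Y$ has bounded variation and drift $v\ne0$. Then $Y_t/t\to v$ a.s.\ as $t\downarrow0$ \cite[Thm.\ 43.20]{Sato}. Choose coordinates in which $v=|v|e_d$ and $\{|x|\le r\}\subset\cC$. Let $b$ minimize $x_d+N|x'|^2$ over
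\[
\{x\notin\cC:\ |x'|\le r,\ x_d\ge0\}.
\]
Since $\cC$ is bounded, the minimum is bounded independently of $N$. For large $N$ we thus have $|b'|<r$ and $b_d>0$. Hence, for some open convex cone $\cK$ containing $v$, all points of $b+\cK$ near $b$ belong to $\cC$. Since $Y_t\in\cK$ for all small $t>0$, we may take $x_k=b+v/k$ for large $k$.

(ii) Let $n=e_d$. We construct a cost whose no-action region has a dent facing the direction $n$. Choose a smooth $\chi$ supported in the open unit ball with $\D^1\chi(0)=e_d$, and choose $\delta\in(0,1)$ with $\delta|\D^2\chi|\le1/2$. For small $r>0$ put
\[
x^*:=\Bigl(q-\frac{\delta r}2\Bigr)e_d,\qquad h_0(x):=\frac{|x|^2}2+\delta r^2\chi\Bigl(\frac{x-x^*}r\Bigr).
\]
Then $h_0\ge0$, $\frac12\mathrm{Id}\le\D^2h_0\le\frac32\mathrm{Id}$, and $|\D^1h_0(x^*)|>q$. Let $Q:=\{|x'|\le r,\ x^*_d-r\le x_d\le x_d^*\}$, and let $\Sigma$ be the union of its bottom and lateral faces. If $r$ is small, then on $\Sigma$
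\[
|\D^1h_0(x)|^2=|x|^2\le r^2+(q-\delta r/2)^2<q^2 .
\]

Let $V_\eps$ and $\cC_\eps$ correspond to the cost $h_0$ and the noise $\eps Y$. As $\eps\downarrow0$,
\[
V_\eps(x)\longrightarrow V_0(x):=\min_y\{h_0(y)/q+|y-x|\}.
\]
For the lower bound, use $h_0(X_t)+q|Z_t|\ge qV_0(x)-q\eps|Y_t|$. For the upper bound, jump to the minimizer $y$ and then apply $\eps Z^\circ$, where $Z^\circ$ is the control from the proof of Proposition \ref{Popt} that keeps $Y+Z^\circ$ in the unit ball.

We have $V_0=h_0/q$ near $\Sigma$. Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients \cite[Thm.\ 25.7]{Roc}. So $\Sigma\subset\cC_\eps$ for small $\eps$. Also $qV_0(x^*)<h_0(x^*)$, so $x^*\notin\cC_\eps$ for small $\eps$, by Lemma \ref{Lgeo}(i).

Fix such an $\eps$, and let $b$ be a point of $Q\setminus\cC_\eps$ with smallest last coordinate. Since $b\notin\Sigma$, every $x$ near $b$ with $x_d<b_d$ lies in $\cC_\eps$. By the hypothesis on $Y$, the points $x_k=b-e_d/k$, for large $k$, have the required property for the noise $\eps Y$. So $V_\eps\notin\hol^2(\R^d)$. Finally, the value function for the noise $Y$ and the cost $h(x):=\eps^{-1}h_0(\eps x)$ is $\eps^{-1}V_\eps(\eps x)$. \qed

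\subsection{Proof of Corollary \ref{Cor}}

(i) Suppose that $\sigma\ne0$ or that $\nu$ is infinite. Then $Y_t-\gamma t$ has no atom \cite[Thm.\ 27.4]{Sato}, so its law is a mixture of uniform laws on spheres of positive radius. For $d\ge2$ the convolution of two such laws has a density, so (H3) holds.

If $Y$ has unbounded variation, rotation invariance gives (b1) or (b2) for every $n$. If $\gamma=0$ and $\nu$ is infinite, then $\Pro(\ip n{Y_t}>|Y_t|/2)$ is positive and independent of $t$, and Blumenthal's law gives (b3). In all other cases Theorem \ref{T3}(i) applies.

(ii) The projection $\ip nY$ has bounded variation exactly when $n$ belongs to the subspace
\[
\mathcal N:=\Bigl\{n:\ \sigma n=0,\ \int_{\{|z|<1\}}|\ip nz|\,\nu(\der z)<\infty\Bigr\};
\]
see \cite[Thm.\ 21.9]{Sato}. Suppose that a unit vector $n$ satisfies neither (b1) nor (b2). For each $i$ such that $\int r\rho_i(\der r)$ diverges at zero, the failure of (b2) forces $\ip n\vartheta=0$ for $\varpi_i$-almost every $\vartheta$. Hence $n\in\mathcal N$. If $\mathcal N=\{0\}$, Theorem \ref{T2} therefore applies.

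If $\mathcal N\ne\{0\}$, the drift of $\ip nY$ is the linear function $\ip n\gamma-\int\ip nz\nu(\der z)$ of $n\in\mathcal N$. Unless $\gamma$ lies in a proper affine subspace, it is negative for some unit vector $n\in\mathcal N$. Then $\ip n{Y_t}<0$ for all small $t>0$ \cite[Thm.\ 43.20]{Sato}, and Theorem \ref{T3}(ii) applies. \qed

\renewcommand\thesection{A}
\setcounter{equation}{0}
\section*{Appendix. Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma \ref{Lsp}]
(i) The process $U$ jumps only when $Y$ does, so it is quasi-left-continuous. For the drift part, both bounds follow from Young's inequality, since $\ee^{-qt/2}\int_0^t|U'|\der s$ is the convolution of $\ee^{-qt/2}|U'_t|$ with $\ee^{-qt/2}$. For the martingale part, the It\^o isometry gives $\|m\bullet M\|^2=\|m\|^2/q$. Integration by parts bounds $\ee^{-qt/2}|(m\bullet M)_t|$ by twice the supremum of the modulus of $(\ee^{-q\cdot/2}m)\bullet M$, and Doob's inequality applies.

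(ii) Let $U=\cR g$. Jensen's and Young's inequalities give $\|U\|\le2\|g\|/q$ and $|U_0|\le K\|g\|$. The process $\ee^{-qt}U_t+\int_0^t\ee^{-qs}g_s\der s$ is a square-integrable martingale. This gives $U'=qU-g$ and an integrand $m^U$. By It\^o's formula,
\[
\E\,\ee^{-qt}|U_t|^2-|U_0|^2=\E\int_0^t\ee^{-qs}\bigl(q|U|^2-2\ip Ug+|m^U|^2\bigr)\der s .
\]
Letting $t\to\infty$ along a sequence on which the first term tends to zero, we get $\|m^U\|^2\le2\|U\|\|g\|$. The last assertion holds because $\ee^{-qt}U_t\to0$ in $\mathrm L^2$ for every $U\in\cS$.

(iii) By the product formula, $m^{U\widetilde U}$ is $Um^{\widetilde U}+\widetilde Um^U$ plus the pointwise product of the two jump integrands. The jump integrand of $U$ is bounded pointwise a.e.\ by $2\sup|U|$. Both assertions follow.

(iv) Multiplying a weakly convergent sequence in $\mathrm L^2(\mu)$ by a uniformly bounded sequence that converges in measure preserves weak convergence. Apply this to $B^kU^k$, $B^k(U^k)'$ and $B^km^{U^k}$, and use (i).
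\end{proof}

\begin{proof}[Proof of Proposition \ref{Popt}]
Let $Z^\circ$ be the control that, starting from zero, returns the state to zero whenever it leaves the unit ball. Its cycles are independent and identically distributed. The length $T$ of the first one satisfies $\E\,\ee^{-qT}<1$ and $\E\,\ee^{-qT}|Y_T|\le\E\sup_t\ee^{-qt}|Y_t|<\infty$. So $J(0,Z^\circ)<\infty$, and $V$ is finite. It is convex because $J$ is jointly convex.

By \eqref{unif}, the states of a minimizing sequence form a Cauchy sequence in $\cH$. Along a subsequence, the controls converge a.s.\ in $\mathrm L^1_{\mathrm{loc}}(\der t)$. Extend them by zero to negative times. The weighted variation is lower semicontinuous under this convergence. By Fatou's lemma, the right-continuous version of the limit is an optimal control; it is adapted because the filtration is right-continuous. It is unique by strict convexity.

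Let $B$ be adapted and c\`adl\`ag with $B_{0-}=0$, and let $|B|_t$ be its variation on $[0,t]$. If $|B|_\infty$ is bounded, Fubini's theorem and optional projection give, for $g\in\cH$,
\begin{equation}\label{dual}
\int\ip gB\,\der\mu=\E\int_{[0,\infty)}\ee^{-qt}\ip{(\cR g)_t}{\der B_t}.
\end{equation}
This identity also holds if $\cR g$ is bounded, $B\in\cH$ and $\int|B|_t\,\der\mu<\infty$. To see this, let $T_k:=\inf\{t:|B|_t>k\}$ and apply \eqref{dual} to $\int\uno_{[0,T_k)}\der B$. The part of the left side after $T_k$ is $\E[\ee^{-qT_k}\ip{(\cR g)_{T_k}}{B_{T_k-}}]$. Its modulus is at most $K\E\int_{T_k}^\infty\ee^{-qt}|B|_t\der t$, which tends to zero.

Perturb $Z^x$ by $\eps v\uno_{[t,\infty)}$, with $v$ bounded and $\cF_t$-measurable. By \eqref{dual}, $\E[\ip{P_t}v+|v|]\ge0$, so $|P|\le1$. Next perturb $Z^x$ by $-\eps\int\uno_{\{\xi\le k\}}\der Z^x$. This gives $\E\int\ee^{-qt}\uno_{\{\xi\le k\}}(\ip P{\der Z^x}+\der\xi)\le0$. Since $|P|\le1$, \eqref{foc} follows.

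By \eqref{unif}, $h(X)\ge h(X^x)+\ip{\D^1h(X^x)}{X-X^x}+\frac{c_0}2|X-X^x|^2$. Together with \eqref{dual} and \eqref{foc}, this gives \eqref{gap} with the deterministic vector $P_0^x$ in place of $p(x)$. Also
\[
V(y)\le J(y,Z^x)\le V(x)+\ip{P_0^x}{y-x}+\frac L2|y-x|^2 .
\]
So the convex function $V$ has gradient $P_0^x$, and this gradient is $L$-Lipschitz.

If $x_k\to x$, then $X^{x_k}\to X^x$ in $\cH$ by \eqref{stab}. Hence $q\int\xi^{x_k}\der\mu=V(x_k)-\int h(X^{x_k})\der\mu$ tends to $q\int\xi^x\der\mu$. By lower semicontinuity of the variation, every subsequence has a further subsequence with $\liminf\xi^{x_k}\ge\xi^x$ a.e. Scheff\'e's argument gives convergence in $\mathrm L^1(\mu)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pmark}]
(i) It is enough to treat bounded $T$. For $y\in\mathbb Q^d$, let $(\widetilde X,\widetilde Z,\widetilde P)$ be the optimal triple from $y$ for the noise $Y_{T+\cdot}-Y_T$. This noise is independent of $\cF_T$. So in the filtration $(\cF_{T+t})$, both this triple and $(X_{T+\cdot},Z_{T+\cdot}-Z_T,P_{T+\cdot})$ satisfy $P=\cR(\D^1h(X))$ and \eqref{foc}. By \eqref{foc}, $\ip{\widetilde P-P_{T+\cdot}}{\der\widetilde Z-\der Z_{T+\cdot}}\le0$. Applying \eqref{dual} to the differences, conditionally on $\cF_T$, gives
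\[
c_0\,\E\Bigl[\int_0^\infty\ee^{-qt}|\widetilde X_t-X_{T+t}|^2\der t\Bigm|\cF_T\Bigr]\le\ip{\widetilde P_0-P_T}{y-X_T}\le2|y-X_T| .
\]
This holds a.s.\ for all rational $y$ at once, and $y\mapsto X^y$ is continuous in $\cH$. Letting $y\to X_T$ proves (i).

(ii) By (i) and right-continuity, $P_t=p(X_t)$ for all $t$. The second identity follows from \eqref{foc} and \eqref{ray}. By (i) again, $\ee^{-qt}V(X_t)+\int_{[0,t]}\ee^{-qs}(h(X_s)\der s+\der\xi_s)$ is the conditional expectation of the total cost, hence a martingale. Integrating $\ee^{qt}$ against it gives the stated martingale.

(iii) The equality follows from the martingale just found. For the rest, use $\widehat Z$ up to $T$, jump at time $T$ to the nearest point $y$ of a fine lattice, and then use the optimal control from $y$ for the shifted noise. Since $V$ is $1$-Lipschitz, the extra cost tends to zero with the mesh.
\end{proof}

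\begin{proof}[Proof of Lemma \ref{Lred}]
The number $J^\circ:=J(0,Z^\circ)$ is finite and depends only on the values of $h$ in the closed unit ball. Choose $R>1$ such that $h>h(0)+q(J^\circ+R)+|\gamma|$ on $\{|x|=R\}$.

Let $\chi\ge0$ be smooth, with compact support, and equal to one on $\{|x|\le R+1\}$. Let $\Theta\ge0$ be smooth and convex, vanish on $\{|x|\le R\}$, and have a bounded Hessian that is uniformly positive definite on $\{|x|\ge R+1\}$. For large $N$, the function $\widetilde h:=\chi h+N\Theta$ satisfies \eqref{unif}. It equals $h$ on $\{|x|\le R\}$.

Let $V$, $\cC$ and $(X,Z,P)$ refer to $\widetilde h$. By convexity along rays from the origin, $\widetilde h(x)>q(J^\circ+|x|)+|\gamma|\ge qV(x)+|\gamma|$ for $|x|\ge R$. Lemma \ref{Lgeo} shows that $X$ stays in $\overline\cC\subset\{|x|<R\}$.

Let $\widehat Z$ be a control with finite cost for $h$, with variation $\widehat\xi$ and state $\widehat X$. Then $h(\widehat X)\ge h(X)+\ip{\D^1h(X)}{\widehat Z-Z}$, with strict inequality where $\widehat X\ne X$. Since $\D^1h(X)$ is bounded, \eqref{dual} holds for $B=\widehat Z-Z$ by Fubini's theorem. For the cost $h$ we obtain
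\[
J(x,\widehat Z)-J(x,Z)\ge\E\int_{[0,\infty)}\ee^{-qt}\bigl(\der\widehat\xi+\ip P{\der\widehat Z}\bigr)\ge0,
\]
and the first inequality is strict unless $\widehat Z=Z$. Finally, $J(x,Z)$ is the same for $h$ and $\widetilde h$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} L. Alili and A. E. Kyprianou, Some remarks on first passage of L\'evy processes, the American put and pasting principles, \emph{Ann. Appl. Probab.} 15 (2005), 2062--2080.

\bibitem{BY} E. J. Baurdoux and K. Yamazaki, Optimality of doubly reflected L\'evy processes in singular control, \emph{Stochastic Process. Appl.} 125 (2015); arXiv:1408.0847.

\bibitem{CH} A. Cadenillas and U. G. Haussmann, The stochastic maximum principle for a singular control problem, \emph{Stochastics Stochastics Rep.} 49 (1994), 211--237.

\bibitem{CQ} X. Chen and S. Qian, Regularity of concave singular control value functions, arXiv:2609.23028 (2026).

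\bibitem{DP} T. De Angelis and G. Peskir, Global $C^1$ regularity of the value function in optimal stopping problems, \emph{Ann. Appl. Probab.} 30 (2020), 1007--1031.

\bibitem{DF} J. Dianetti and G. Ferrari, Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls, arXiv:2103.08487.

\bibitem{FFRR} S. Federico, G. Ferrari, F. Riedel and M. R\"ockner, Variational inequalities and smooth-fit principle for singular stochastic control problems in Hilbert spaces, arXiv:2406.07242.

\bibitem{Har} A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, \emph{J. Math. Soc. Japan} 29 (1977), 615--631.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{KMF} M. Kelbert and H. A. Moreno-Franco, HJB equations with gradient constraint associated with controlled jump-diffusion processes, \emph{SIAM J. Control Optim.} 57 (2019); arXiv:1701.07291.

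\bibitem{Kruk} \L. Kruk, Optimal policies for $n$-dimensional singular stochastic control problems. Part I: The Skorokhod problem, \emph{SIAM J. Control Optim.} 38 (2000), 1603--1622.

\bibitem{Mig} F. Mignot, Contr\^ole dans les in\'equations variationnelles elliptiques, \emph{J. Funct. Anal.} 22 (1976), 130--185.

\bibitem{MF} H. A. Moreno-Franco, Solution to HJB equations with an elliptic integro-differential operator and gradient constraint, arXiv:1605.04993 (2016).

\bibitem{NY} K. Noba and K. Yamazaki, On singular control for L\'evy processes, arXiv:2008.03021.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Saf} M. Safdari, Nonlocal equations with gradient constraints, arXiv:2106.02653.

\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

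\bibitem{SS} H. M. Soner and S. E. Shreve, Regularity of the value function for a two-dimensional singular stochastic control problem, \emph{SIAM J. Control Optim.} 27 (1989), 876--907.

\end{thebibliography}

\end{document}
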